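\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Acc}{Acc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title[Community detection from sampled hitting times]{The cost of community detection from sampled hitting times in a dense block model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a stochastic block model with two communities of size $n$ and connection probabilities $\rho(1\pm\theta)$, where $0<\rho<1$ is fixed. The graph is hidden. From every vertex we run $m$ random walks until they hit a given vertex $v$, and we record only their starting points and durations. Ottolini observed that the mean durations reflect the communities. We determine how large $m$ has to be. If $\theta=n^{-\alpha}$, where $0<\alpha<1/2$ and $1/(1-2\alpha)$ is not an integer, then the best possible expected fraction of correctly classified vertices is $\Phi(\theta^k\sqrt{m/(2n)})+o(1)$. Here $k=\lceil 1/(1-2\alpha)\rceil$ and $\Phi$ is the normal distribution function. The exponent of the required sample size therefore has infinitely many jumps. The lower bound holds for all estimators, and is proved by a communication argument.
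\end{abstract}

\maketitle

\section{Introduction}

\subsection{Average hitting times}
Let $T_{w,v}$ be the number of steps that simple random walk on a graph $G=(V,E)$ takes to reach $v$ from $w$. We sample $G$ from the block model $\mathcal G_{n,p,q}$. Its $2n$ vertices are split uniformly at random into two communities of size $n$, and pairs are joined independently, with probability $p$ inside a community and $q$ across. We write
$$
p=\rho(1+\theta),\qquad q=\rho(1-\theta),
$$
and keep $0<\rho<1$ fixed throughout. For fixed $p$ and $q$, Ottolini \cite{ottolini} obtained the following formula for the mean of $T_{w,v}$ given $G$, valid with high probability:
\begin{equation}\label{four}
\frac{2|E|}{\deg v}-1+\frac{1_{w\not\sim v}}{\rho}+o(1)+
\begin{cases}-\theta^2&\text{if $w$ is in the community of $v$},\\ \theta^2p/q&\text{otherwise}.\end{cases}
\end{equation}
The case $p=q$ is due to Ottolini and Steinerberger \cite{os}, and was extended to sparser graphs by Granet, Joos and Schrodt \cite{gjs}. L\"owe and Terveer \cite{lt} treat block models with a stationary starting point.

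It is pointed out in \cite{ottolini} that \eqref{four} gives a way to find the communities by watching messages that are passed at random through the network. The works above concern expectations, and they do not say how many messages are needed. The standard deviation of $T_{w,v}$ has order $n$, so an empirical mean needs order $n^2$ samples to tell the four values in \eqref{four} apart. Our aim is to find out exactly how far this procedure can be improved, and what happens as $p$ approaches $q$.

\subsection{Sampled hitting times}
Fix $v$, and let $\sigma_w=1$ if $w$ is in the community of $v$ and $\sigma_w=-1$ otherwise. For each $w\ne v$, an observer receives $m$ copies of $T_{w,v}$, all independent given $G$. The observer knows $n,p,q$, does not see $G$, and produces a guess $\hat\sigma$. Define
$$
\Acc(m)=\sup_{\hat\sigma}\ \frac1{2n-1}\sum_{w\ne v}\Prob(\hat\sigma_w=\sigma_w),
$$
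where $\hat\sigma$ ranges over all functions of the entire data. A blind guess achieves $1/2$. Our main result, Theorem \ref{thm:main}, computes $\Acc(m)$ up to $o(1)$. Here is its simplest consequence, in which $x\ll y$ means $x/y\to0$.

\begin{corollary}\label{cor:stairs}
Let $\theta=n^{-\alpha}$, where $0<\alpha<1/2$ and $1/(1-2\alpha)$ is not an integer. Put
$$
e(\alpha)=1+2\alpha\left\lceil\frac1{1-2\alpha}\right\rceil .
$$
Then $\Acc(m)=\Phi\big(\sqrt{m/(2n^{e(\alpha)})}\,\big)+o(1)$. In particular, $\Acc(m)\to1/2$ if $m\ll n^{e(\alpha)}$, and $\Acc(m)\to1$ if $m\gg n^{e(\alpha)}$.
\end{corollary}

The first pieces of the exponent are as follows.
\begin{center}
\begin{tabular}{c|cccc}
$\alpha$&$(0,\frac14)$&$(\frac14,\frac13)$&$(\frac13,\frac38)$&$(\frac38,\frac25)$\\[2pt]\hline
$e(\alpha)$&$1+4\alpha$&$1+6\alpha$&$1+8\alpha$&$1+10\alpha$
\end{tabular}
\end{center}
As $\alpha$ crosses $1/4$, the cost jumps from $n^2$ to $n^{5/2}$. As it crosses $(k-1)/(2k)$, the cost jumps from $n^k$ to $n^{k+1-1/k}$. An observer who sees $G$ meets no obstacle at these points, since the second eigenvector of the adjacency matrix classifies almost all vertices as soon as $n\theta^2\to\infty$ (see \cite{abbe} for background). We can also treat the two ends of the range. The first one is the setting of \eqref{four}.

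\begin{corollary}\label{cor:ends}
\emph{(a)} If $p\ne q$ are fixed in $(0,1)$, then $\Acc(m)\to1/2$ for $m\ll n$, and $\Acc(m)\to1$ for $m\gg n$.

\emph{(b)} If $n\theta^2\to\infty$ and $n\theta^2=n^{o(1)}$, then $\Acc(m)\to1/2$ whenever $m$ is bounded by a fixed power of $n$.
\end{corollary}

The optimal estimator looks at the chance of arriving at one particular step. Landing probabilities of short walks have been used to classify vertices of block models by Kloumann, Ugander and Kleinberg \cite{kuk} and by Li, Chien and Milenkovic \cite{lcm}, and our upper bound follows that idea. In those papers the probabilities are computed from the graph, and specific classifiers are studied. Our main contribution is the matching lower bound for all estimators. We know of no earlier lower bound for this observation model.

The closest result of a similar kind is due to Simchowitz, El Alaoui and Recht \cite{ser}. They show that adaptive matrix--vector products with a spiked Gaussian matrix gather information about the spike at a geometric rate at most. Their proof uses rotational invariance, which an adjacency matrix lacks. The difference is real: one product with the vector $(1,2,4,\dots)$ reveals a whole graph. Since the observer in Corollary \ref{cor:stairs} measures probabilities up to large negative powers of $n$, we must show that the low-order digits do not give the communities away.

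\section{Main result}

\subsection{Set-up}
Write
$$
N=2n,\qquad d=\rho N,\qquad s=n\theta^2,\qquad V'=V\setminus\{v\}.
$$
Thus $\sigma$ is uniform among the vectors in $\{\pm1\}^{V'}$ with sum $-1$. Let $A$ be the adjacency matrix of $G-v$, and let $a_w=1_{w\sim v}$. Degrees are taken in $G$. The \emph{hazard rates} of the hitting times are
$$
h_j(w)=\Prob(T_{w,v}=j\mid T_{w,v}\ge j,\ G),\qquad j\ge1 .
$$

\begin{assumption}\label{ass}
The integer $k\ge2$ is fixed, and $\theta=\theta_n$ satisfies
$$
s^{k-1}\log n\ll n\ll s^k .
$$
\end{assumption}

Note that this forces $\theta\to0$ and $s\to\infty$. Here is the heuristic meaning of $k$. Up to a term that does not depend on $w$, the quantity $Nh_j(w)$ is the sum of a signal $\theta^j\sigma_w$ and a fluctuation of order $n^{-(j-1)/2}$. The fluctuation comes from the graph, so repeated sampling does not reduce it. The signal dominates when $s^j\gg n$, and $k$ is the first step at which this happens. The windows $n\lesssim s^k\lesssim n\log n$, in which the jumps take place, are not covered.

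Let $H$, $I$ and $\KL$ denote entropy, mutual information and relative entropy, with natural logarithms. For $U\subset V'$ and a discrete random variable $\xi$, put
$$
\cD(U\mid\xi)=|U|\log2-H(\sigma_U\mid\xi).
$$
This is the mean relative entropy of the law of $\sigma_U$ given $\xi$ with respect to the uniform law. Without conditioning, $\cD(U)\le\cD(V')=O(\log n)$. Also $\cD(U\mid\xi,\xi')=\cD(U\mid\xi)+I(\sigma_U;\xi'\mid\xi)$. Constants $C,c>0$ may change from line to line and may depend on the parameters that are declared fixed.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, for every sequence $m=m_n$,
$$
\Acc(m)=\Phi\left(|\theta|^k\sqrt{\frac m{2n}}\,\right)+o(1).
$$
\end{theorem}

For $m\gg n$ this accuracy is achieved by a simple rule. Among the walks from $w$ that last at least $k$ steps, let $F_w$ be the fraction that last exactly $k$ steps. Let $\bar F$ be the average of the $F_w$, and guess
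\begin{equation}\label{rule}
\hat\sigma_w=\operatorname{sign}\big(\theta^k(F_w-\bar F)\big).
\end{equation}

For the lower bound, we have to show that $h_1,\dots,h_{k-1}$ are useless even when they are known at all vertices to polynomial precision. They can be computed from $a$, the degrees, and $k-2$ multiplications by $A$. We therefore prove the following statement, which does not involve random walks.

\begin{theorem}\label{thm:queries}
Fix $t\ge1$ and $B\geq 1$, and suppose that $s\to\infty$. Let $x_1,\dots,x_t\in\mathbb Z^{V'}$ have entries bounded by $n^B$ in absolute value. Suppose that $x_1(w)$ is a function of $(a_w,\deg w)$, and that for $j\ge2$ the vector $x_j$ is a function of $(a,\deg,Ax_1,\dots,Ax_{j-1})$. Then
$$
\cD(V'\mid a,\deg,Ax_1,\dots,Ax_t)\le Cs^{t+1}\log n .
$$
\end{theorem}

To prove it, we cut $A$ into blocks of side $c\theta^{-2}$, each too small to reveal its own communities. Each block goes to a different player, and the players compute the products by making public announcements. Information bounds of this type are standard in distributed estimation \cite{bgmnw}, and Dudeja and Hsu \cite{dh} use them to constrain iterative algorithms. What we need in addition is that a player reveals only $O(\theta^2)$ about $\sigma$ per announced bit, plus a constant, plus a multiple of what is already known about the labels of the block. This is the content of the next two lemmas.

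\section{Main ingredients}

We use four standard facts about information.
\begin{itemize}
\item[(I1)] For any fixed law $Q$, we have $I(\sigma_U;\xi)\le\E\KL(\mathrm{law}(\xi\mid\sigma_U)\,\|\,Q)$. Moreover, $I(\sigma_U;\cdot)$ is subadditive over observations that are independent given $\sigma_U$.
\item[(I2)] $\E_Pg\le\KL(P\|Q)+\log\E_Qe^g$. For an event $\mathcal A$, we have $P(\mathcal A)\log(1/Q(\mathcal A))\le\KL(P\|Q)+\log2$.
\item[(I3)] If each vertex of $V'$ lies in exactly $L$ of the sets $U_e$, then $\sum_e\cD(U_e\mid\xi)\le L\,\cD(V'\mid\xi)$. This is Shearer's inequality \cite{shearer}.
\item[(I4)] If $\Prob(\xi\ne\xi')\le1/n$, then $\cD(U\mid\xi)=\cD(U\mid\xi')+O(1)$. To see this, condition on the indicator of $\{\xi\ne\xi'\}$.
\end{itemize}

\subsection{A second moment bound}
Let $\cE$ be a set of unordered pairs of distinct elements of a finite set $U$. We view $y\in\mathbb R^{\cE}$ both as a vector, with Euclidean norm $|y|$, and as a symmetric $U\times U$ matrix that vanishes outside $\cE$. Let $0<\beta^2\le1/80$. For $\tau\in\{\pm1\}^U$, let $\mu_\tau$ be the law of
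$$
Y_{ww'}=\beta\tau_w\tau_{w'}+Z_{ww'},\qquad \{w,w'\}\in\cE,
$$
where the $Z_{ww'}$ are independent standard normals. Write $\E_\tau$ for the uniform average over $\tau$, and put
$$
\bar\mu=\E_\tau\mu_\tau,\qquad K=\{y:\|\beta y\|_{\op}\le1/8\}.
$$
The set $K$ is convex. It is invariant under conjugation by diagonal sign matrices, so $\mu_\tau(K)$ does not depend on $\tau$.

\begin{lemma}\label{lem:second}
If $R\subset K$ is a Borel set of positive measure, or if $R=K^c$, then
$$
\log\E_\tau\left(\frac{\mu_\tau(R)}{\bar\mu(R)}\right)^2\le1+40\beta^2\log\frac1{\bar\mu(R)} .
$$
\end{lemma}

The proof relies on two published inequalities. The first is due to Eldan, Koehler and Zeitouni \cite[Theorem 1]{ekz}. If $\nu(\tau)\propto\exp(\frac12\tau^TJ\tau)$ with $J$ positive semidefinite and $\|J\|_{\op}<1$, then
\begin{equation}\label{poincare}
(1-\|J\|_{\op})\Var_\nu(g)\le\sum_{w\in U}\E_\nu\Var_\nu(g\mid\tau_{U\setminus\{w\}}).
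\end{equation}
The second is Gaussian concentration for strongly log-concave laws \cite{bl,bgl}. If a law has density $e^{-\Psi}$ on a convex set, with $\nabla^2\Psi\succeq\frac12\mathrm{Id}$, then every $\ell$-Lipschitz function $g$ satisfies
\begin{equation}\label{herbst}
\log\E e^{g-\E g}\le\ell^2,\qquad\Var(g)\le2\ell^2 .
\end{equation}
The gradient estimate in the middle of the proof is modelled on the reverse logarithmic Sobolev inequality for the heat semigroup \cite{bgl}.

\begin{proof}
For $R=K^c$ the ratio equals $1$, so let $R\subset K$. Put $\varepsilon=8\beta^2\le1/10$ and
$$
\Gamma(y)=\log\E_\tau\exp\big(\tfrac\beta2\tau^Ty\tau\big).
$$
We claim that
\begin{equation}\label{hessian}
0\preceq\nabla^2\Gamma(y)\preceq\varepsilon\,\mathrm{Id}\qquad\text{for }y\in2K.
\end{equation}
The second derivative in a direction $z$ is $\beta^2\Var_\nu(\frac12\tau^Tz\tau)$, where $\nu$ is the law above with $J=\beta y+\frac14\mathrm{Id}$. This matrix is positive semidefinite and has norm at most $1/2$. Since $\E_\nu\tau=0$, two applications of \eqref{poincare} give
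$$
\Var_\nu\big(\tfrac12\tau^Tz\tau\big)\le2\sum_w\E_\nu(z\tau)_w^2\le4\sum_{w,w'\in U}z_{ww'}^2=8|z|^2,
$$
which proves \eqref{hessian}.

Choose $\tau$ uniformly, draw $Y,Y'$ independently from $\mu_\tau$, and condition on both lying in $K$. The resulting law $\mathcal J$ has density proportional to
$$
\exp\big(\Gamma(y+y')-|y|^2/2-|y'|^2/2\big)\qquad\text{on }K\times K.
$$
By \eqref{hessian}, the bounds \eqref{herbst} hold for $\mathcal J$, hence for its marginal $\mathcal J_1$. They also hold for the conditional law $\mathcal J^y$ of $Y'$ given $Y=y$. Since $\mu_\tau(K)$ does not depend on $\tau$,
\begin{equation}\label{ratio}
\mathcal J_1(R)=\frac{\bar\mu(R)}{\bar\mu(K)},\qquad
\E_\tau\left(\frac{\mu_\tau(R)}{\bar\mu(R)}\right)^2=\frac{\mathcal J(R\times R)}{\mathcal J_1(R)^2}.
\end{equation}

Let $u(y)=\mathcal J^y(R)$. Differentiation under the integral gives
$$
\nabla\log u(y)=\E_{\mathcal J^y}[\nabla\Gamma(y+Y')\mid Y'\in R]-\E_{\mathcal J^y}[\nabla\Gamma(y+Y')].
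$$
For a unit vector $z$, the function $g(y')=z\cdot\nabla\Gamma(y+y')$ is $\varepsilon$-Lipschitz on $K$. By Jensen's inequality and \eqref{herbst}, for every $\lambda>0$,
$$
\lambda\big(\E_{\mathcal J^y}[g\mid R]-\E_{\mathcal J^y}g\big)\le\lambda^2\varepsilon^2+\log(1/u(y)).
$$
Optimizing over $\lambda$ and $z$, we get $|\nabla\log u|\le2\varepsilon\sqrt{\log(1/u)}$. Hence $\psi=\sqrt{1+\log(1/u)}$ is $\varepsilon$-Lipschitz on $K$.

Put $\zeta=\log(1/\mathcal J_1(R))$ and $\bar\psi=\E_{\mathcal J_1}\psi$. Since $\E_{\mathcal J_1}u=e^{-\zeta}$, Jensen's inequality gives $\E_{\mathcal J_1}\psi^2\ge1+\zeta$. The variance of $\psi$ is at most $2\varepsilon^2\le1$, so $\bar\psi\ge\sqrt\zeta$. Therefore
$$
\psi^2\ge2\sqrt\zeta\,\psi-\zeta\ge\zeta-2\sqrt\zeta\,(\bar\psi-\psi).
$$
By H\"older's inequality and \eqref{herbst},
\begin{align*}
\mathcal J(R\times R)=\int_Re^{1-\psi^2}d\mathcal J_1
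&\le e^{1-\zeta}\,\mathcal J_1(R)^{1-\varepsilon}\Big(\E_{\mathcal J_1}e^{2\sqrt\zeta(\bar\psi-\psi)/\varepsilon}\Big)^{\varepsilon}
\le e^{1-2\zeta+5\varepsilon\zeta}.
\end{align*}
The lemma follows from \eqref{ratio}, because $\zeta\le\log(1/\bar\mu(R))$.
\end{proof}

\subsection{What one player can reveal}\label{sec:player}
Keep the notation above, with $U\subset V'$. Suppose that, given $\sigma_U$, a player's data $Y$ has law $\mu_{\sigma_U}$ and is independent of a random element $\omega$, which stands for the rest of the world.

A \emph{dialogue} is a sequence of finite-valued variables $\xi_1,M_1,\dots,\xi_r,M_r$ of the following form. The input $\xi_i$ is a function of $\omega$ and the earlier terms. The announcement $M_i=f_i(Y,\cH_i)$ is a function of $Y$ and the history $\cH_i=(\xi_1,M_1,\dots,M_{i-1},\xi_i)$. Each $f_i$ takes at most $e^\Lambda$ values, and it equals a special symbol $*$ exactly when $Y\notin K$. Define $R_0=\mathbb R^{\cE}$ and
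$$
R_i=\{y:f_j(y,\cH_j)=M_j\text{ for all }j\le i\},\qquad
\ell_i=\E\log\frac{\mu_{\sigma_U}(R_i)}{\bar\mu(R_i)} .
$$
Thus $R_i$ is the random set of data consistent with the first $i$ announcements.

\begin{lemma}\label{lem:player}
Every dialogue satisfies
$$
I(\sigma_U;M_r\mid\cH_r)\le\ell_r\le2\,\cD(U\mid\cH_r)+2+80\beta^2r\Lambda .
$$
\end{lemma}

\begin{proof}
Specifying the value of $\cH_i$ amounts to a condition on $\omega$ together with the condition $Y\in R_{i-1}$. Hence, given $(\sigma_U,\cH_i)$, the law of $Y$ is $\mu_{\sigma_U}(\cdot\mid R_{i-1})$. It follows that $\ell_i-\ell_{i-1}$ is the mean relative entropy between the laws of $f_i(\cdot,\cH_i)$ under $\mu_{\sigma_U}(\cdot\mid R_{i-1})$ and under $\bar\mu(\cdot\mid R_{i-1})$. By (I1), applied given $\cH_i$,
$$
\ell_i-\ell_{i-1}\ge I(\sigma_U;M_i\mid\cH_i)\ge0 .
$$
Since $\ell_0=0$, this proves the first inequality. The same description of the law of $Y$ gives
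$$
\E\log\frac1{\bar\mu(R_r)}=\ell_r+\sum_{i\le r}H(M_i\mid\sigma_U,\cH_i)\le\ell_r+r\Lambda .
$$
Now condition on $(\cH_r,M_r)$. This determines $R_r$, which is either $K^c$ or a subset of $K$. Apply (I2) to the conditional law of $\sigma_U$, the uniform law, and $g(\tau)=2\log(\mu_\tau(R_r)/\bar\mu(R_r))$. By Lemma \ref{lem:second},
$$
2\ell_r\le\cD(U\mid\cH_r,M_r)+1+40\beta^2(\ell_r+r\Lambda).
$$
Finally, $\cD(U\mid\cH_r,M_r)\le\cD(U\mid\cH_r)+\ell_r$ by the first inequality, and $40\beta^2\le1/2$.
\end{proof}

\subsection{The hazard rates}
For $f:V'\to\mathbb R$, write $\|f\|^2=N^{-1}\sum_wf(w)^2$. Let $S_j(w)=\Prob(T_{w,v}\ge j\mid G)$ and $\eta=\sqrt{\log n/n}$.

\begin{lemma}\label{lem:hazard}
Suppose that $\theta\to0$, or that $p,q\in(0,1)$ are fixed. With high probability, $\deg w=d(1+O(\eta))$ and $h_j(w)\le C/n$ for all $w,j$, and $\|\deg-d\|=O(\sqrt n)$. Moreover, with high probability there is a number $\kappa=\kappa(G)=(1+o(1))/N$ for which the sums
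$$
\mathcal T_j=\frac1N\sum_{w\in V'}\sum_{i\ge j}S_i(w)\big(h_i(w)-\kappa\big)^2
$$
and the hazard rates satisfy the following.
\begin{itemize}
\item[(a)] For each fixed $j\ge1$, we have $\mathcal T_j=O\big((|\theta|+\eta)^{2j-2}/n^2\big)$.
\item[(b)] If $k\ge2$ is fixed and $s^k\gg n$, then
$$
\|h_k-\kappa-\theta^k\sigma/N\|=o(|\theta|^k/n),\qquad\mathcal T_{k+1}=O(\theta^{2k+2}/n^2).
$$
\end{itemize}
\end{lemma}

\begin{proof}
By the Chernoff bound and the standard norm bound for symmetric matrices with independent bounded centered entries \cite[Section 4.4]{ver}, with high probability
\begin{equation}\label{norm}
\deg w=d(1+O(\eta))\text{ for all }w,\qquad
\|A-\rho(\one\one^T+\theta\sigma\sigma^T)\|_{\op}\le C\sqrt n .
\end{equation}
Applying the second bound to $\one$ gives $\|\deg-d\|=O(\sqrt n)$.

Let $D$ be the diagonal matrix of degrees on $V'$. The walk killed at $v$ has transition matrix $P=D^{-1}A$. With $u_j(w)=\Prob(T_{w,v}=j\mid G)$,
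$$
u_1=\one-P\one=D^{-1}a,\qquad u_j=P^{j-1}u_1,\qquad S_j=P^{j-1}\one .
$$
Thus $h_j=u_j/S_j\le\max u_1\le C/n$, and $S_j\ge(1-C/n)^{j-1}$.

The matrix $P$ is self-adjoint for $\langle f,g\rangle=(Nd)^{-1}\sum_w\deg(w)f(w)g(w)$, whose norm is $(1+o(1))\|\cdot\|$. It is similar to $D^{-1/2}AD^{-1/2}$. By \eqref{norm}, the latter is within $O(\eta)$ of $N^{-1}(\one\one^T+\theta\sigma\sigma^T)$ in operator norm. Recall that $\sum_w\sigma_w=-1$. By the Weyl and Davis--Kahan inequalities \cite[Section 4.5]{ver}, the top eigenvalue of $P$ has a normalized eigenvector $\phi_1$ with $\|\phi_1-\one\|=o(1)$. All other eigenvalues have modulus at most $\lambda=|\theta|+C\eta$, which is bounded away from $1$. Call the top eigenvalue $1-\kappa$. Then
$$
\kappa\langle\one,\phi_1\rangle=\langle u_1,\phi_1\rangle=\frac1{Nd}\sum_wa_w\phi_1(w)=\frac{1+o(1)}N,
$$
so $\kappa=(1+o(1))/N$. For later use, note that
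\begin{equation}\label{total}
\frac1N\sum_w\sum_{j\ge1}S_j(w)\le\sum_{j\ge1}\|P^{j-1}\one\|\le\frac2\kappa=O(n).
\end{equation}

Put $r_j=u_j-\kappa S_j=P^{j-1}r_1$, so that $h_j-\kappa=r_j/S_j$. We have just seen that $\langle r_1,\phi_1\rangle=0$. Hence $\|r_{j+i}\|\le2\lambda^i\|r_j\|$, and for fixed $j$
\begin{equation}\label{tail}
\mathcal T_j\le\sum_{i\ge j}(1-C/n)^{-i}\|r_i\|^2\le C\|r_j\|^2 .
\end{equation}
Since $\|r_1\|=O(1/n)$, this proves (a).

In (b) we have $\eta=o(|\theta|)$. So $P$ has an eigenvalue $\lambda_2=(1+o(1))\theta$, with a normalized eigenvector $\phi_2$ such that $\|\phi_2-\sigma\|=o(1)$. By \eqref{norm}, $D^{-1/2}AD^{-1/2}$ is also within $O(n^{-1/2})$ of a matrix of rank two. The remaining eigenvalues are therefore $O(n^{-1/2})$.

To estimate $\langle r_1,\phi_2\rangle$, let $\phi_2'$ be the corresponding eigenvector for simple random walk on $G-v$. Given $\sigma$, it is independent of $a$. Deleting $v$ changes each degree by at most one, so the two symmetrized matrices differ by $O(1/n)$. The Davis--Kahan inequality gives $\|\phi_2-\phi_2'\|=O(1/(n|\theta|))=o(|\theta|)$. Also, $\phi_2'$ is orthogonal to the degree vector of $G-v$, so $N^{-1}\sum_w\phi_2'(w)=O(\eta)=o(|\theta|)$. Given $\sigma$ and $G-v$, the variable $N^{-1}\sum_wa_w\phi_2'(w)$ thus has mean
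$$
\frac\rho N\sum_w(1+\theta\sigma_w)\phi_2'(w)=(1+o(1))\rho\theta
$$
and variance $O(1/n)=o(\theta^2)$. It follows that, with high probability, $\langle u_1,\phi_2\rangle=(1+o(1))\theta/N$. Since $\langle u_1,\phi_2\rangle=(1-\lambda_2)\langle\one,\phi_2\rangle$ and $\kappa\to0$, the same estimate holds for $\langle r_1,\phi_2\rangle$. Expanding $r_1$ in eigenvectors, we obtain
$$
\big\|r_k-\lambda_2^{k-1}\langle r_1,\phi_2\rangle\phi_2\big\|=O\big(n^{-1}n^{-(k-1)/2}\big)=o(|\theta|^k/n),
$$
where the last step is the assumption $s^k\gg n$. Hence $\|r_k-\theta^k\sigma/N\|=o(|\theta|^k/n)$. The first claim of (b) follows because $S_k=1-O(1/n)$. The second follows from \eqref{tail} and $\|r_{k+1}\|\le2\lambda\|r_k\|$.
\end{proof}

\subsection{Comparison with a product experiment}
The last lemma turns relative entropy estimates into bounds on the accuracy. Let $\cL_w$ be the law of $T_{w,v}$ given $G$.

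\begin{lemma}\label{lem:compare}
Let $W$ be a finite-valued function of $(G,\sigma)$ with $\cD(V'\mid W)=o(n)$. For each $w$, let $\cL_w^+$ and $\cL_w^-$ be laws determined by $W$. Suppose that their $m$-fold products are always within total variation distance $\delta=\delta_n$ of each other, and that with high probability
\begin{equation}\label{close}
\frac1N\sum_w\KL(\cL_w\,\|\,\cL_w^{\sigma_w})=o(1/m).
\end{equation}
Then $\Acc(m)\le(1+\delta)/2+o(1)$.
\end{lemma}

\begin{proof}
On the event where \eqref{close} fails, draw the samples at $w$ from $\cL_w^{\sigma_w}$ instead of $\cL_w$. This changes the accuracy by $o(1)$. Let $\Prob'$ be the resulting law of $(\sigma,W,\text{data})$. Let $\mathbb Q$ be the law under which $W$ has the same distribution, $\sigma$ is uniform on $\{\pm1\}^{V'}$ and independent of $W$, and all samples at $w$ come from $\cL_w^{\sigma_w}$. By the chain rule and convexity of relative entropy,
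$$
\KL(\Prob'\|\mathbb Q)\le\cD(V'\mid W)+Nm\cdot o(1/m)=o(n).
$$
Under $\mathbb Q$, the labels are independent given $W$ and the data. Any estimator is correct at $w$ with conditional probability at most $\pi_w$, the larger of the two posterior probabilities of $\sigma_w$. Given $W$, the $\pi_w$ are independent and have means at most $(1+\delta)/2$. Fix $\varepsilon>0$ and apply Hoeffding's inequality twice. It shows that the fraction of correct labels exceeds $(1+\delta)/2+2\varepsilon$ with $\mathbb Q$-probability at most $2e^{-2\varepsilon^2(N-1)}$. By (I2), this event has $\Prob'$-probability $o(1)$, uniformly over estimators.
\end{proof}

We will specify $\cL_w^\pm$ through their hazard rates. If a law $\cL$ has hazard rates $g_j\le1/2$, then the chain rule and the chi-square bound for Bernoulli variables give
\begin{equation}\label{klhazard}
\KL(\cL_w\|\cL)\le2\sum_{j\ge1}S_j(w)\frac{(h_j(w)-g_j)^2}{g_j}.
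\end{equation}
Here and below, $0/0=0$.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:queries}}
\begin{proof}
The bound is trivial if $s^2>n$. We may thus assume that $|\theta|\le n^{-1/4}$.

\smallskip\noindent\emph{Step 1: the players.}
Define $z_0,\beta$ by $\Phi(z_0+\beta)=p$ and $\Phi(z_0-\beta)=q$, so that $|\beta|\asymp|\theta|$. We realize the graph on $V'$ as
$$
A_{ww'}=1\{Y_{ww'}>-z_0\},\qquad Y_{ww'}=\beta\sigma_w\sigma_{w'}+Z_{ww'}.
$$
Let $b=c_0/\beta^2$ for a small absolute constant $c_0$. Note that $b\to\infty$ and $b=o(n)$. Split $V'$ deterministically into groups $V_1,\dots,V_L$ with sizes between $b/2$ and $b$. Then $L\asymp s$.

There is one player for each pair $e=(i,j)$ with $i\le j$. Let $U_e=V_i\cup V_j$, and let $\cE_e$ consist of the pairs with one end in $V_i$ and the other in $V_j$. The player holds the restriction $Y_e$ of $Y$ to $\cE_e$, and so knows the corresponding part $A_e$ of $A=\sum_eA_e$. Write $K_e,\mu^e_\tau,\bar\mu^e$ for the objects of Lemma \ref{lem:second}.

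We have $\|\beta Y_e\|_{\op}\le2c_0+|\beta|\,\|Z_e\|_{\op}$ and $\E\|Z_e\|_{\op}\le C\sqrt b$, with $C$ absolute. For small $c_0$, Gaussian concentration gives $\Prob(Y_e\notin K_e)\le e^{-c/\beta^2}\le e^{-c\sqrt n}$. Hence
$$
A^*=\sum_eA_e1\{Y_e\in K_e\}
$$
equals $A$ except with probability less than $1/n$. By (I4), it suffices to prove the theorem when the degrees, the vectors $x_j$ and the products are all computed from $(A^*,a)$.

The players compute them as follows. The vector $a$ is public. In round $1$, player $e$ announces $A_e\one$. In round $j+1$, for $1\le j\le t$, the player announces $A_ex_j$. A player with $Y_e\notin K_e$ always announces $*$ instead. Let $\Pi_r$ consist of $a$ and all announcements in the first $r$ rounds. Then $\Pi_j$ determines $x_j$, and $\Pi_{t+1}$ determines all the variables in the theorem. So it is enough to bound $\cD_{t+1}$, where $\cD_r=\cD(V'\mid\Pi_r)$.

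Each player takes part in a dialogue in the sense of Section \ref{sec:player}. Here $\omega$ consists of $a$ and the data of the other players, and $\cH_r=\Pi_{r-1}$. An announcement is a list of at most $2b$ integers bounded by $Nn^B$. We may therefore take $\Lambda=Cb\log n$, so that $\beta^2\Lambda\le C\log n$. Let $R_r^e$ and $\ell_r^e$ be the quantities attached to this dialogue.

\smallskip\noindent\emph{Step 2: the recursion.}
Specifying $\Pi_r$ amounts to specifying $a$ and requiring $Y_e\in R_r^e$ for every $e$. Given $\sigma$, the probability of a transcript is thus $\Prob(a\mid\sigma)\prod_e\mu^e_{\sigma_{U_e}}(R_r^e)$. Compare this, using (I1), with the law of the transcript when the $a_w$ are Bernoulli$(\rho)$ and $Y_e\sim\bar\mu^e$, all independent. Each $a_w$ contributes $O(\theta^2)$, so
\begin{equation}\label{sum}
\cD_r\le C\log n+Cs+\sum_e\ell_r^e .
\end{equation}
Every vertex lies in exactly $L$ of the sets $U_e$. Lemma \ref{lem:player} and (I3) now give
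\begin{equation}\label{recursion}
\cD_r\le Cs\,\cD_{r-1}+Cs^2\log n,\qquad r\le t+1 .
\end{equation}
Starting this recursion at $r=1$ would lose a factor of $s$, and with it the correct position of the jumps. We start it at $r=3$, and show directly that
\begin{equation}\label{base}
\ell_2^e\le C\log n\qquad\text{for every }e .
\end{equation}
By \eqref{sum} this gives $\cD_2\le Cs^2\log n$. Then \eqref{recursion} gives $\cD_{t+1}\le Cs^{t+1}\log n$, as required.

\smallskip\noindent\emph{Step 3: the first two rounds.}
Fix $e=(i,j)$ and write $U=U_e$. Let $\xi$ record, for each $w\in U$, the value $a_w$ and the number of edges of $A^*$ at $w$ that lie outside $\cE_e$. This is a function of $\omega$ alone. By the assumption on $x_1$, the restriction of $x_1$ to $U$ is determined by $\xi$ and the player's first announcement. The first two announcements can therefore be merged into a single announcement made in response to $\xi$. This dialogue of length one has the same consistent set $R_2^e$. By Lemma \ref{lem:player},
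$$
\ell_2^e\le2\,\cD(U\mid\xi)+C\log n .
$$
It remains to show that $\cD(U\mid\xi)\le C\log n$.

Let $o_w$ be the number of neighbors of $w\in U$ in $V'\setminus U$, in the original graph $A$. Outside an event of probability $1/n$, the variable $\xi$ is a fixed function of $a_U$, of $o=(o_w)_{w\in U}$ and, if $i\ne j$, of the first announcements of the players $(i,i)$ and $(j,j)$. These observations are independent given $\sigma_U$. By (I1) and (I4), it suffices to show that each has mutual information $O(\log n)$ with $\sigma_U$.

For $a_U$ the information is $O(|U|\theta^2)=O(1)$. For each of the two announcements it is $O(\log n)$, by Lemma \ref{lem:player} for a dialogue of length one with no input.

For $o$, we first reveal $\Sigma=\sum_{w\in U}\sigma_w$, at a cost of at most $\log N$. This determines the sizes $n'$ and $n'+\Delta$ of the two communities in $V'\setminus U$, where $\Delta=|\Sigma+1|$ and $n'\ge n/2$. Since $\Sigma$ is a sum of labels sampled without replacement, $\E\Delta^2\le C|U|$. Given $\sigma_U$, the $o_w$ are independent, and each has one of the two laws
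$$
Q_0=\Bin(n',q)*\Bin(n'+\Delta,p),\qquad Q_1=\Bin(n',q)*\Bin(n',p)*\Bin(\Delta,q).
$$
To pass from $Q_0$ to $Q_1$, choose a uniformly random set $\mathcal I$ of $\Delta$ of the $n'+\Delta$ coins with bias $p$, and change their bias to $q$. Let $\mathcal I'$ be an independent copy of $\mathcal I$, and put $\chi=(p-q)^2/(p(1-p))=O(\theta^2)$. The likelihood ratio of the changed coins against the original ones has second moment $\E(1+\chi)^{|\mathcal I\cap\mathcal I'|}$. Hence
$$
e^{\KL(Q_1\|Q_0)}\le\E(1+\chi)^{|\mathcal I\cap\mathcal I'|}
\le\sum_{l=0}^\Delta\binom\Delta l\chi^l\Big(\frac\Delta{n'+\Delta}\Big)^l\le e^{2\chi\Delta^2/n}.
$$
By (I1) with the reference law $Q_0^{\otimes U}$,
$$
I(\sigma_U;o)\le\log N+C|U|\theta^2\,\E\Delta^2/n\le\log N+C.
$$
This proves \eqref{base} and the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Passing to a subsequence, we may assume that $|\theta|^k\sqrt{m/N}\to\gamma\in[0,\infty]$.

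\smallskip\noindent\emph{The accuracy $\Phi(\gamma)$ can be reached.}
If $\gamma=0$, a blind guess suffices. Otherwise $m\gg n$. We show that the rule \eqref{rule} has accuracy $\Phi(\gamma)+o(1)$ whenever $m\gg n$.

Condition on a pair $(G,\sigma)$ that satisfies Lemma \ref{lem:hazard}. Let $m_w$ be the number of walks from $w$ that last at least $k$ steps. Since $S_k=1-O(1/n)$, Hoeffding's inequality gives $m_w=(1-o(1))m$ for all $w$, with high probability. Given these numbers, the variables $m_wF_w$ are independent with laws $\Bin(m_w,h_k(w))$. By Lemma \ref{lem:hazard}(b) and $\sum_w\sigma_w=-1$, the average $\bar F$ has mean $\kappa+o(|\theta|^k/n)$ and variance $O(1/(n^2m))$. The same lemma shows that all but $o(n)$ vertices satisfy
$$
h_k(w)=\kappa+(\sigma_w+o(1))\theta^k/N .
$$
For these vertices, $F_w$ is asymptotically normal with mean $h_k(w)$ and variance $(1+\theta^k\sigma_w+o(1))/(Nm)$. Since $\theta\to0$, each of them is classified correctly with probability $\Phi(\gamma)+o(1)$.

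\smallskip\noindent\emph{No estimator does better.}
There is nothing to prove if $\gamma=\infty$. Since $\Acc$ is nondecreasing in $m$, the case $\gamma=0$ follows from the case of small positive $\gamma$. So let $0<\gamma<\infty$. Then
$$
m\asymp n\theta^{-2k},\qquad n\ll m\ll n^k .
$$
We construct the objects in Lemma \ref{lem:compare}. Let $B=k+2$. On the event of Lemma \ref{lem:hazard}, let $\hat\kappa$ be $\kappa$ rounded to a multiple of $n^{-B}$. Outside it, let $\hat\kappa=1/N$. Then $H(\hat\kappa)=O(\log n)$, and $\hat\kappa=(1+o(1))/N$ always. The estimates on hazard rates below are made on that event.

Suppose first that $k\ge3$. Define
$$
x_1(w)=\left\lfloor\frac{n^Ba_w}{\deg w}\right\rfloor,\qquad
x_{j+1}(w)=\left\lfloor\frac{(Ax_j)(w)}{\deg w}\right\rfloor,
$$
and let $W=(a,\deg,Ax_1,\dots,Ax_{k-2},\hat\kappa)$. The entries of each $x_j$ lie in $[0,n^B]$. By Theorem \ref{thm:queries} and Assumption \ref{ass},
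$$
\cD(V'\mid W)\le Cs^{k-1}\log n=o(n).
$$
As $P$ is substochastic, induction gives $0\le n^Bu_j-x_j\le j$. Now $W$ determines $x_1,\dots,x_{k-1}$, and $h_j=u_j/(1-u_1-\dots-u_{j-1})$. So, for $j<k$, it determines numbers $\hat h_j(w)\in[n^{-B},1/2]$ with $|\hat h_j(w)-h_j(w)|\le Cn^{-B}$. They satisfy
\begin{equation}\label{early}
\frac1N\sum_w\sum_{j<k}\frac{(h_j(w)-\hat h_j(w))^2}{\hat h_j(w)}=o(1/m),
\end{equation}
since the left side is $O(n^{-B})$.

If $k=2$, take $W=(a,\hat\kappa)$ and $\hat h_1(w)=a_w/d$. By (I1), $\cD(V'\mid W)\le Cs+C\log n=o(n)$. The left side of \eqref{early} is at most $C\|\deg-d\|^2/n^3=O(n^{-2})$, so \eqref{early} holds in this case too.

In both cases, let $\cL_w^\pm$ have the hazard rates
$$
g_j=\begin{cases}\hat h_j(w)&\text{if }j<k,\\ \hat\kappa\pm\theta^k/N&\text{if }j=k,\\ \hat\kappa&\text{if }j>k.\end{cases}
$$
By \eqref{total}, replacing $\kappa$ with $\hat\kappa$ adds $O(n^{2-2B})$ to the average over $w$ of the bound \eqref{klhazard}, up to a constant factor. So \eqref{klhazard}, \eqref{early} and Lemma \ref{lem:hazard}(b) give
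\begin{align*}
\frac1N\sum_w\KL(\cL_w\|\cL_w^{\sigma_w})
&\le o(1/m)+Cn\|h_k-\kappa-\theta^k\sigma/N\|^2+Cn\mathcal T_{k+1}+Cn^{2-2B}\\
&=o(1/m)+o(\theta^{2k}/n)=o(1/m).
\end{align*}

A sample from $\cL_w^\pm$ is the index of the first success in a sequence of independent coins, of which only the $k$th depends on the sign. The total variation distance between the $m$-fold products is therefore at most
$$
d_{\mathrm{TV}}\big(\Bin(m,\hat\kappa+\theta^k/N),\ \Bin(m,\hat\kappa-\theta^k/N)\big)=2\Phi(\gamma)-1+o(1).
$$
The equality follows from the central limit theorem, because $m\hat\kappa\to\infty$ and the likelihood ratio of the two binomial laws is monotone. Lemma \ref{lem:compare} now gives $\Acc(m)\le\Phi(\gamma)+o(1)$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:stairs} and \ref{cor:ends}}
\begin{proof}[Proof of Corollary \ref{cor:stairs}]
Here $s=n^{1-2\alpha}$. The integer $k=\lceil1/(1-2\alpha)\rceil$ satisfies $k\geq 2$ and $(k-1)(1-2\alpha)<1<k(1-2\alpha)$. So Assumption \ref{ass} holds, and $\theta^{2k}/(2n)=1/(2n^{e(\alpha)})$.
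\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ends}]
(a) Lemma \ref{lem:hazard}(b) applies with $k=2$. Suppose that $m\gg n$, and use the rule \eqref{rule}. By the first half of the proof of Theorem \ref{thm:main}, for all but $o(n)$ vertices $F_w-\bar F$ has conditional mean $(\sigma_w+o(1))\theta^2/N$ and variance $O(1/(nm))=o(n^{-2})$. Hence $\Acc(m)\to1$.

Suppose that $m\ll n$. Define $\hat\kappa$ as above with $B=2$, take $W=\hat\kappa$, and let both $\cL_w^+$ and $\cL_w^-$ have constant hazard rate $\hat\kappa$. By \eqref{klhazard} and Lemma \ref{lem:hazard}(a), the left side of \eqref{close} is at most $Cn\mathcal T_1+Cn^{-2}=O(1/n)=o(1/m)$. Lemma \ref{lem:compare} applies with $\delta=0$.

(b) Choose a fixed $k\ge3$ with $m\le n^{k-1}$. Define $B$, $W$, $\hat\kappa$ and $\hat h_j$ as in the proof of Theorem \ref{thm:main}. Theorem \ref{thm:queries} gives $\cD(V'\mid W)\le n^{o(1)}$. Let both $\cL_w^+$ and $\cL_w^-$ have hazard rate $\hat h_j(w)$ for $j<k$ and $\hat\kappa$ for $j\ge k$. Since $|\theta|+\eta=n^{-1/2+o(1)}$, the bound \eqref{klhazard} and Lemma \ref{lem:hazard}(a) show that the left side of \eqref{close} is at most
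$$
Cn^{-B}+Cn\mathcal T_k\le n^{-k+o(1)}=o(1/m).
$$
Lemma \ref{lem:compare} applies again with $\delta=0$.
\end{proof}

\end{document}
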